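\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}

\title{Mutual Information of Order Statistics:\\ A Proof by the Chain Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $X_{(1)}\le\dots\le X_{(n)}$ be the order statistics of $n$ independent
observations with a common continuous cumulative distribution function (cdf).
For invertible cdfs, Dytso, Cardone and Rush showed that the mutual information
between $X_{(r)}$ and $X_{(m)}$ is distribution-free, computed it exactly, and
found its asymptotics in five regimes of $(r,m)$. This paper gives a simpler
proof of the exact formula and of all five limits. The chain rule expresses the
mutual information as a sum of positive terms, each of which is the mutual
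information between the minimum and the maximum of a sample of size at most
$n$. The sum telescopes to the exact formula, which gives two of the limits. A
single term-by-term comparison gives the other three. The proof uses no beta
integrals, no digamma function and no form of Stirling's approximation.
\end{abstract}

\section{Introduction}
Suppose that $X_1,\dots,X_n$ are independent and identically distributed
(i.i.d.) with cdf $F$, and sort them as $X_{(1)}\le\dots\le X_{(n)}$. The main
result of Dytso, Cardone and Rush~\cite[Thms.~1--3]{DCR} describes the
dependence among these variables when $F$ is invertible. It has three parts:
the dependence does not involve $F$; the mutual information
$I(X_{(r)};X_{(m)})$ has a closed form; and this quantity has explicit
asymptotics in five regimes. We prove all three parts for every continuous $F$,
which includes the invertible (i.e., bijective) case.

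The reduction to a uniform sample is already short, and we give the usual
argument in Section~\ref{sec:free}. Our contribution concerns the other two
parts. In~\cite{DCR}, the closed form is computed from the joint density of a
set of order statistics, using the beta laws of their spacings and the digamma
formula for logarithmic moments. The result is a signed sum of four terms whose
leading orders cancel. The limits are then extracted case by case, using sharp
estimates for factorials~\cite{Robbins} and harmonic numbers~\cite{DeTemple}.

In Section~\ref{sec:exact}, we instead reduce every pair $(r,m)$ to the pair
(minimum, maximum), for which the only expectation needed is
$\int_0^1\log u\,du=-1$. This gives a sum of \emph{positive} terms, so there is
no cancellation to control. In Section~\ref{sec:limits}, a leading-order
estimate of the summand handles every regime with $m-r\to\infty$ at once. The
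two remaining limits need only the definition of Euler's constant.
Section~\ref{sec:general} records what remains true without continuity.

\smallskip
\noindent{\bf Related Work.}
The closest work is~\cite{DCR}, which contains the only earlier proof of the
full result that we know. Its authors later treated the entropy of a single
uniform order statistic~\cite[Lemma~2]{CDR}, again through digamma moments and
Stirling's series. The distribution-free property of the mutual information
appears in~\cite{ESZ} for consecutive order statistics, and
in~\cite[Sec.~5.2]{ESS} for disjoint subvectors. Falk and Reiss~\cite{FR}
obtained a sharp quantitative form of the asymptotic independence of sets of
order statistics.

We borrow two ideas. The first is the classical description of the conditional
laws of order statistics~\cite[Ch.~2]{ABN}. The second is due to Kawabata and
Yeung~\cite{KY} (see also~\cite[Sec.~12.4]{Yeung}): the information measures of
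a Markov chain split into nonnegative pieces indexed by intervals. We derive
the one instance that we need. What we add is the observation that, for order
statistics, each relevant piece is the mutual information between a minimum and
a maximum, and the use of these pieces to obtain the asymptotics.

\smallskip
\noindent{\bf Notation.}
We write $[n]=\{1,\dots,n\}$ and
$X_{(\mathcal I)}=(X_{(i)})_{i\in\mathcal I}$, and $\log$ is the natural
logarithm. The order statistics of $n$ i.i.d.\ uniform variables on $(0,1)$ are
$U_{(1)},\dots,U_{(n)}$, with $U_{(0)}=0$ and $U_{(n+1)}=1$. The block
$(U_{(i)},\dots,U_{(j)})$ is denoted by $U_{(i:j)}$ and is empty if $i>j$. For
$k\ge1$, set
\begin{gather*}
H_k=\sum_{j=1}^k\frac1j,\qquad T_k=\log(k!)-kH_k,\\
\phi(k)=\frac1k-\log\Big(1+\frac1k\Big),
\end{gather*}
and let $H_0=T_0=0$. Euler's constant is $\gamma=\lim_k(H_k-\log k)$.
Differential entropy is denoted by $h$, and $D_f(P\|Q)=\int f(dP/dQ)\,dQ$ for
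convex $f$ and $P\ll Q$. We freely use the chain rule and the data processing
inequality.

\section{The Case of a Continuous CDF}
Throughout this section, the sample is i.i.d.\ and $F$ is continuous.

\subsection{Distribution-Free Properties}
\label{sec:free}
The first result allows us to work with a uniform sample.

\begin{theorem}\label{thm:free}
If $F$ is continuous and
$\mathcal I,\mathcal I_1,\mathcal I_2\subseteq[n]$, then
\begin{align}
D_f\Big(P_{X_{(\mathcal I)}}\Big\|\prod_{i\in\mathcal I}P_{X_{(i)}}\Big)
&=D_f\Big(P_{U_{(\mathcal I)}}\Big\|\prod_{i\in\mathcal I}P_{U_{(i)}}\Big),
\label{eq:free1}\\
I(X_{(\mathcal I_1)};X_{(\mathcal I_2)})
&=I(U_{(\mathcal I_1)};U_{(\mathcal I_2)}).\label{eq:free2}
\end{align}
\end{theorem}

\begin{IEEEproof}
Let $q(u)=\inf\{x:F(x)\ge u\}$ and realize the sample as $X_i=q(U_i)$. Since
$q$ is nondecreasing, $X_{(i)}=q(U_{(i)})$. Applied coordinatewise, $q$ sends
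the joint law to the joint law, and products of marginals to products of
marginals. Data processing therefore gives ``$\le$'' in both identities.
Continuity of $F$ gives $U_{(i)}=F(X_{(i)})$, and hence ``$\ge$'' in the same
way.
\end{IEEEproof}

\subsection{Exact Value of the Mutual Information}
\label{sec:exact}
The vector $U_{(1:n)}$ has constant density on $\{0<u_1<\dots<u_n<1\}$, and a
constant density stays constant when some coordinates are fixed. This proves
the following restriction property.

\begin{itemize}
\item[(R)] Given $U_{(1:i-1)}$ and $U_{(j+1:n)}$, the block $U_{(i:j)}$ is
distributed as a sorted uniform sample of size $j-i+1$ on the interval
$(U_{(i-1)},U_{(j+1)})$.
\end{itemize}

We compute just one mutual information directly; see
Appendix~\ref{app:minmax}.

\begin{prop}\label{prop:minmax}
For $k\ge1$, the minimum and the maximum of $k+1$ i.i.d.\ uniform variables on
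a bounded interval have mutual information $\phi(k)$.
\end{prop}

The chain rule now gives every other pair.

\begin{theorem}\label{thm:exact}
If $F$ is continuous and $1\le r<m\le n$, then
\begin{align}
I(X_{(r)};X_{(m)})&=\sum_{i=1}^r\sum_{j=m}^n\phi(j-i)\label{eq:sum}\\
&=T_{m-1}+T_{n-r}-T_{m-r-1}-T_n.\label{eq:exact}
\end{align}
\end{theorem}

\begin{IEEEproof}
By Theorem~\ref{thm:free}, we may take the sample to be uniform. By (R), the
law of $U_{(1:r-1)}$ given $U_{(r:n)}$ depends only on $U_{(r)}$, and the law
of $U_{(m+1:n)}$ given $U_{(1:m)}$ depends only on $U_{(m)}$. Adjoining these
two blocks therefore leaves the mutual information unchanged:
\begin{align*}
&I(U_{(r)};U_{(m)})=I(U_{(1:r)};U_{(m:n)})\\
&\quad=\sum_{i=1}^r\sum_{j=m}^n
I\big(U_{(i)};U_{(j)}\,\big|\,U_{(1:i-1)},U_{(j+1:n)}\big).
\end{align*}
The second equality is the chain rule, applied with $i$ increasing and then
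with $j$ decreasing. By (R), under the conditioning in the $(i,j)$ term,
$U_{(i)}$ and $U_{(j)}$ are the minimum and the maximum of $j-i+1$ i.i.d.\
uniform variables. By Proposition~\ref{prop:minmax}, this term equals
$\phi(j-i)$, which proves~\eqref{eq:sum}.

For any sequence $(a_k)_{k\ge0}$, telescoping in $j$ and then in $i$ gives
\begin{align}
&\sum_{i=1}^r\sum_{j=m}^n(2a_{j-i}-a_{j-i-1}-a_{j-i+1})\notag\\
&\quad=\sum_{i=1}^r\big[(a_{m-i}-a_{m-i-1})-(a_{n-i+1}-a_{n-i})\big]\notag\\
&\quad=a_{m-1}+a_{n-r}-a_{m-r-1}-a_n.\label{eq:tele}
\end{align}
Since $kH_k=kH_{k-1}+1$, we have
\begin{equation}
T_k-T_{k-1}=\log k-H_{k-1}-1.\label{eq:inc}
\end{equation}
Hence $2T_k-T_{k-1}-T_{k+1}=\phi(k)$, and~\eqref{eq:tele} with $a_k=T_k$
proves~\eqref{eq:exact}.
\end{IEEEproof}

\begin{remark}
By (R), the uniform order statistics form a Markov chain, and so does any
subsequence of them. Thus, for $\mathcal I=\{i_1<\dots<i_k\}$ and
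$f(x)=x\log x$, the divergence in~\eqref{eq:free1} equals
$\sum_{t=2}^kI(U_{(i_{t-1})};U_{(i_t)})$. Substituting~\eqref{eq:exact}
recovers the Kullback--Leibler formula of~\cite[Prop.~1]{DCR}.
\end{remark}

Because the terms of~\eqref{eq:sum} are positive, a relative error bound for
the terms is also one for their sum. Appendix~\ref{app:bound} uses this to
prove the next lemma.

\begin{lem}\label{lem:bound}
In the setting of Theorem~\ref{thm:exact}, let
\[
\theta=\frac{r(n+1-m)}{(m-r)(n+1)},\qquad G=\frac12\log(1+\theta).
\]
Then
\begin{equation}
G\le I(X_{(r)};X_{(m)})\le\Big(1+\frac1{m-r}\Big)^2G.\label{eq:bound}
\end{equation}
\end{lem}

\subsection{Asymptotics for Large Samples}
\label{sec:limits}
The five limits of~\cite[Thm.~3]{DCR} now follow by substitution, as shown in
Appendix~\ref{app:limits}.

\begin{theorem}\label{thm:limits}
Let $F$ be continuous. The following hold as $n\to\infty$, with all other
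parameters fixed.
\begin{enumerate}
\item (Fixed rank and maximum). For $r\ge1$,
\[
n^2I(X_{(r)};X_{(n)})\to r/2.
\]
\item (Two fixed ranks). For $1\le r<m$,
\[
I(X_{(r)};X_{(m)})\to T_{m-1}-T_{m-r-1}+(1+\gamma)r.
\]
\item (Fixed gap below the maximum). For $k\ge1$,
\[
I(X_{(n-k)};X_{(n)})\to\log k-H_{k-1}+\gamma.
\]
For $k=1$, the limit is $\gamma$.
\item (Two quantiles). For $0<\alpha<\beta<1$,
\[
I(X_{(\lfloor\alpha n\rfloor)};X_{(\lceil\beta n\rceil)})
\to\frac12\log\frac{\beta(1-\alpha)}{\beta-\alpha}.
\]
\item (Quantile and maximum). For $0<\alpha<1$,
\[
nI(X_{(\lfloor\alpha n\rfloor)};X_{(n)})\to\frac{\alpha}{2(1-\alpha)}.
\]
For $\alpha=\frac14,\frac12,\frac34$, the limits are
$\frac16,\frac12,\frac32$.
\end{enumerate}
\end{theorem}

\begin{remark}
A second form of the limit in Case~3 is given in~\cite{DCR}. With
$\epsilon_k=H_k-\log(k+\frac12)-\gamma$, the limit is identically
$\log\frac{k}{k+1/2}+\frac1k-\epsilon_k$, and
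\begin{equation}
\frac1{24(k+1)^2}\le\epsilon_k\le\frac1{24k^2}.\label{eq:eps}
\end{equation}
This is DeTemple's inequality~\cite{DeTemple}. None of our theorems depends on
it, but we verify it in Appendix~\ref{app:eps} so that this form is covered
too. In the notation of~\cite{DCR}, $\epsilon_k=c(k-1)$. This agrees with the
proof given there; the $c(k)$ in the statement there is a misprint.
\end{remark}

\begin{remark}
Lemma~\ref{lem:bound} applies beyond the five regimes. It gives
$G\le I(X_{(r)};X_{(m)})\le4G$, so along any sequence of ranks $r<m$ the mutual
information tends to zero exactly when $\theta\to0$, and it is then of order
$\theta$ (compare~\cite{FR}). Moreover, $G=-\frac12\log(1-\rho^2)$, where
$\rho^2=\frac{r(n+1-m)}{m(n+1-r)}$ is the squared correlation of $U_{(r)}$ and
$U_{(m)}$~\cite{ABN}. Thus $G$ is the mutual information of a Gaussian pair
with the same correlation.
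\end{remark}

\section{The Case of an Arbitrary CDF}
\label{sec:general}
Continuity was used only for the ``$\ge$'' half of Theorem~\ref{thm:free}. For
an i.i.d.\ sample with any cdf, \eqref{eq:free1} and~\eqref{eq:free2} therefore
hold with ``$\le$'', which is~\cite[Thm.~5]{DCR}. In particular, the upper
bound in~\eqref{eq:bound} holds for all sampling distributions, including
discrete ones.

\appendices

\section{Proof of Proposition~\ref{prop:minmax}}
\label{app:minmax}
After an affine change of variables, the interval is $(0,1)$. The maximum $M_k$
of $k$ i.i.d.\ uniform variables has density $kt^{k-1}$. Since $M_k^k$ is
uniform, $\E[\log M_k]=-1/k$, and so
\[
h(M_k)=-\E\big[\log(kM_k^{k-1})\big]=1-\frac1k-\log k.
\]
By reflection, the minimum of $k$ such variables has the same entropy.

Now take $k+1$ variables. By (R), given that their maximum is $y$, their
minimum is distributed as $y$ times the minimum of $k$ uniform variables, so it
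has entropy $h(M_k)+\log y$. The mutual information is therefore
\[
h(M_{k+1})-h(M_k)-\E[\log M_{k+1}]=\frac1k-\log\frac{k+1}{k}.
\]

\section{Proof of Lemma~\ref{lem:bound}}
\label{app:bound}
Since $1+\theta=\frac{m(n+1-r)}{(m-r)(n+1)}$, identity~\eqref{eq:tele} with
$a_k=\frac12\log(k+1)$ reads
\[
G=\sum_{i=1}^r\sum_{j=m}^ng(j-i),\qquad
g(k)=\frac12\log\frac{(k+1)^2}{k(k+2)}.
\]
For $k\ge1$,
\[
\frac1{2(k+1)^2}\le g(k)\le\frac1{2k(k+2)}\le\phi(k)\le\frac1{2k^2}.
\]
The first two inequalities are $1-1/x\le\log x\le x-1$. The last two come from
bounding the denominator in $\phi(k)=\int_0^1\frac{t\,dt}{k(k+t)}$. Thus
$g(k)\le\phi(k)\le(1+1/k)^2g(k)$. Applying this to each term
of~\eqref{eq:sum}, where $k=j-i\ge m-r$, gives~\eqref{eq:bound}.

\section{Proof of Theorem~\ref{thm:limits}}
\label{app:limits}
\subsection{Cases 1, 4 and 5: Growing Gap}
Here $m-r\to\infty$, so $I(X_{(r)};X_{(m)})\sim\frac12\log(1+\theta)$ by
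Lemma~\ref{lem:bound}. In the three cases we have, respectively,
\[
n^2\theta\to r,\qquad
1+\theta\to\frac{\beta(1-\alpha)}{\beta-\alpha},\qquad
n\theta\to\frac{\alpha}{1-\alpha}.
\]
The claims follow, using $\log(1+\theta)\sim\theta$ in Cases~1 and~5.

\subsection{Cases 2 and 3: Fixed Gap}
By~\eqref{eq:inc} and the definition of $\gamma$, we have
$T_{n-1}-T_n\to1+\gamma$. Adding $r$ consecutive differences gives
$T_{n-r}-T_n\to(1+\gamma)r$, and Case~2 follows from~\eqref{eq:exact}. In
Case~3, \eqref{eq:exact} equals $(T_k-T_{k-1})+(T_{n-1}-T_n)$, which tends to
$\log k-H_{k-1}+\gamma$ by~\eqref{eq:inc}.

\section{Proof of \eqref{eq:eps}}
\label{app:eps}
As in~\cite{DeTemple}, we sum successive differences. For $j\ge2$,
\[
\epsilon_{j-1}-\epsilon_j=\log\frac{j+1/2}{j-1/2}-\frac1j
=\int_0^{1/2}\frac{2t^2\,dt}{j(j^2-t^2)},
\]
which lies between $\frac1{12j^3}$ and $\frac1{12(j-1)j(j+1)}$. Since
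$\epsilon_j\to0$, summing over $j\ge k+1$ gives
\[
\int_{k+1}^\infty\frac{dx}{12x^3}\le\epsilon_k\le\frac1{24k(k+1)},
\]
and this implies~\eqref{eq:eps}.

\end{document}
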